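# Fast Balancing by Wald's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer showed that, in a Gaussian model for solution and noise, the fast version of the Lepskij balancing principle satisfies an oracle inequality without a logarithmic factor. We give a short, self-contained proof. The index of the last solution that the method computes is a stopping time, so its mean squared error is given exactly by Wald's identity. Two applications of Markov's inequality finish the argument.

The proof covers every threshold $\tau\ge1$, without the relation between threshold and subsampling that is assumed in the course of the original proof. It also applies when the noise behavior is estimated from two measurements.

AMS classification scheme numbers: 47A52, 65J22, 60G40, 62G05

## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a compact injective linear operator between separable real Hilbert spaces of infinite dimension, with singular value decomposition $Ax=\sum_{k\ge1}\mathfrak s_k\langle x,u_k\rangle v_k$. The task is to recover $x$ from
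$$y^\delta=Ax+\xi,$$
where $\xi$ is random noise. Given integers $s(0)<s(1)<\cdots$, spectral cut-off regularization [EHN96] produces the approximations
$$x_n^\delta=A_n^{-1}y^\delta=\sum_{k=1}^{s(n)}\big(\langle x,u_k\rangle+\mathfrak s_k^{-1}\langle\xi,v_k\rangle\big)u_k ,\qquad n=0,1,\dots$$

One way to choose $n$ from the data is the balancing principle of Lepskij [Lep90], which was adapted to inverse problems in [GP00, MP03, BP05]. Bauer [Bau10a] studied a sequential variant, fast balancing, in the Bayesian model of [BR08]. His main result [Bau10a, Theorem 3.12] says that the chosen parameter $n_{fb}$ exists almost surely and satisfies
$$\mathbb E\|x^\delta_{n_{fb}}-x\|^2\le C\min_n\mathbb E\|x_n^\delta-x\|^2, \tag{1}$$
with $C$ independent of the noise level and of the size of the solution.

The difficulty is that the error $\|x_n^\delta-x\|$ and the event $\{n_{fb}=n\}$ are dependent. Following [BR08], Bauer separates them by Hölder's inequality. His route has three costs:

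- It needs a comparison of higher Gaussian moments and a Hölder exponent tuned to the model.
- The probabilities have to be estimated in terms of the distance from the optimal parameter. This takes a series of two-sided estimates and a deviation lemma from [BR08].
- The resulting series converges only under a relation between threshold and subsampling [Bau10a, (21)], which is not among the hypotheses of the theorem.

We avoid the dependence by moving one step ahead. Although $n_{fb}$ is not a stopping time, $n_{fb}+1$ is one, and the rule itself bounds the distance between the two corresponding solutions. At a stopping time, Wald's identity [Wal44] gives the error exactly. Blanchard, Hoffmann and Reiß [BHR18, (2.1)] used this identity for spectral cut-off with a deterministic solution to obtain lower bounds. Here it is used with a random solution to obtain an upper bound.

Section 2 recalls the method. Section 3 proves (1) from the formula for $\mathbb E e^{\theta G^2}$ with $G$ Gaussian, and uses no result of the papers above. Section 4 treats estimated noise.

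## 2. The Fast Balancing Principle

We use the definitions of [Bau10a] with look-ahead $K=1$, which is the case treated in Bauer's theorem.

**Definition 2.1 (Noise Behavior).** Put $\varrho(n)^2=\mathbb E\|A_n^{-1}\xi\|^2$.

**Definition 2.2 (Balancing Functional).** Fix a maximal parameter $N\in\{1,2,\dots\}\cup\{\infty\}$. For $0\le n<N$ put
$$b(n)=\frac{\|x_{n+1}^\delta-x_n^\delta\|}{4\varrho(n+1)}.$$
If $N$ is finite, no comparison is left at $n=N$, and we put $b(N)=0$.

**Definition 2.3 (Fast Balancing).** For a threshold $\tau\ge1$ put
$$n_{fb}=\min\{n: b(n)<\tau\},\qquad T=\min\{n_{fb}+1,N\},$$
with $\min\emptyset=\infty$. Thus $x^\delta_{n_{fb}}$ is the solution that is returned, and $x_T^\delta$ is the last one that is computed.

**Remark 2.4.** The following related work is available.

- A rule of this kind for deterministic noise goes back to Raus and Hämarik [RH08].
- Tikhonov regularization is treated in [Bau10b]. For stochastic noise, the bound without a logarithm again uses Hölder's inequality, and it assumes decorrelation and a sufficiently large threshold.
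- A numerical comparison with other parameter choice methods is given in [BL11].

## 3. Analysis at the Stopping Time

Write $X_k=\langle x,u_k\rangle$ and $Z_k=\mathfrak s_k^{-1}\langle\xi,v_k\rangle$. The model of [Bau10a] is
$$X_k\sim\mathcal N(0,\eta^2k^{-2\gamma}),\qquad \mathfrak s_k=k^{-\lambda},\qquad\langle\xi,v_k\rangle\sim\mathcal N(0,\delta^2k^{2\varepsilon}),$$
with all variables independent, $\eta,\delta,\lambda>0$, $\gamma>1/2$ and $\lambda+\varepsilon>0$. Expectations are taken over both $x$ and $\xi$. With $\beta=2\lambda+2\varepsilon+1>1$, the variances of $X_k$ and $Z_k$ are
$$p_k=\eta^2k^{-2\gamma}\ \text{ (decreasing)},\qquad q_k=\delta^2k^{\beta-1}\ \text{ (increasing)}.$$
The only fact we need about a variable $G\sim\mathcal N(0,v)$ is
$$\mathbb Ee^{\theta G^2}=(1-2\theta v)^{-1/2}\qquad\text{for }2\theta v<1. \tag{2}$$

### 3.1. Spectral Cut-Off on a Geometric Grid

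**Definition 3.1 (Subsampling).** Let $s(n)=\lceil\omega_0\omega^n\rceil$, where $\omega_0,\omega>1$ and
$$\omega_0(\omega-1)\ge2. \tag{3}$$
The blocks are $I_0=\{1,\dots,s(0)\}$ and $I_n=\{s(n-1)+1,\dots,s(n)\}$ for $n\ge1$.

Condition (3) follows from Bauer's hypotheses, as we check in Corollary 3.6. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\gamma,\beta,\omega_0,\omega$.

We have $s(n)\asymp\omega^n$. For $n\ge1$, (3) gives $|I_n|\ge\lfloor2\omega^{n-1}\rfloor$, and so
$$|I_n|\ge2,\qquad s(n)\lesssim|I_n|. \tag{4}$$
For fixed $n$ the error splits into bias and variance:
$$R_n:=\mathbb E\|x_n^\delta-x\|^2=B_n+V_n,\qquad B_n=\sum_{k>s(n)}p_k,\qquad V_n=\sum_{k\le s(n)}q_k=\varrho(n)^2 .$$
Comparison with integrals gives
$$B_n\le\frac{s(n)p_{s(n)}}{2\gamma-1},\qquad \frac{s(n)q_{s(n)}}{\beta}\le V_n\le s(n)q_{s(n)},\qquad\text{hence } V_n\asymp\delta^2\omega^{\beta n}. \tag{5}$$
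Let $m$ minimize $R_n$ over the integers $0\le n\le N$. A minimizer exists because $V_n\to\infty$. Finally, for $n\ge1$ put
$$D_n=\|x_n^\delta-x_{n-1}^\delta\|^2=\sum_{k\in I_n}(X_k+Z_k)^2 .$$
Then $T$ is the first $n\ge1$ for which $D_n<16\tau^2V_n$ or $n=N$.

**Lemma 3.2 (Wald's Identity).** *If $T<\infty$ almost surely, then*
$$\mathbb E\|x_T^\delta-x\|^2=\mathbb EB_T+\mathbb EV_T .$$

**Proof.** We have
$$\|x_T^\delta-x\|^2=\sum_{j\ge0}\sum_{k\in I_j}\big(X_k^2\,\mathbf 1_{T<j}+Z_k^2\,\mathbf 1_{T\ge j}\big).$$
The event $\{T<j\}$ is determined by $D_1,\dots,D_{j-1}$, so it is independent of $(X_k,Z_k)$ for $k\in I_j$. All terms are nonnegative. Under the expectation we may therefore replace $X_k^2$ by $p_k$ and $Z_k^2$ by $q_k$, and the sum becomes $B_T+V_T$. $\Box$

It remains to control the bias from stopping early and the variance from stopping late. For both we use the standard exponential form of Markov's inequality, which also underlies [BR08, Lemma 6.1].

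**Lemma 3.3 (Stopping Early).** *For all $n\ge1$ and $t>0$,*
$$B_n\,\mathbb P\{D_n<t\}\lesssim t .$$

**Proof.** For $k\in I_n$ the variance of $X_k+Z_k$ is at least $p_{s(n)}$. By (2) and Bernoulli's inequality with exponent $|I_n|/2\ge1$,
$$\mathbb P\{D_n<t\}\le e\,\mathbb Ee^{-D_n/t}\le e\Big(1+\frac{2p_{s(n)}}t\Big)^{-|I_n|/2}\le\frac{e\,t}{|I_n|\,p_{s(n)}} .$$
By (4) and (5), $B_n\lesssim|I_n|\,p_{s(n)}$. $\Box$

**Lemma 3.4 (Stopping Late).** *For all $n\ge m+2$,*
$$\mathbb P\{T>n\}\le e^{-s(n)/(4\beta)} .$$

**Proof.** We may assume $n<N$. Then $R_{m+1}\ge R_m$, so $p_k\le q_k$ for some $k\in I_{m+1}$. By monotonicity, $p_k\le q_k$ for all $k>s(m+1)$.

Put $\theta=1/(8q_{s(n)})$. By (2) and the inequality $1-u\ge e^{-2u}$ on $[0,\frac12]$,
$$\mathbb Ee^{\theta D_n}\le\prod_{k\in I_n}(1-4\theta q_k)^{-1/2}\le e^{4\theta V_n}. \tag{6}$$
Since $\tau\ge1$, we get $\mathbb P\{T>n\}\le\mathbb P\{D_n\ge16V_n\}\le e^{-12\theta V_n}$. The claim follows because $\theta V_n\ge s(n)/(8\beta)$ by (5). $\Box$

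**Theorem 3.5.** *Assume (3). For all $\eta,\delta>0$, all $\tau\ge1$ and all $N$, including $N=\infty$, the parameter $n_{fb}$ is finite almost surely and*
$$\mathbb E\|x_{n_{fb}}^\delta-x\|^2\le C\tau^2\min_{0\le n\le N}\mathbb E\|x_n^\delta-x\|^2 ,$$
*where $C$ depends only on $\gamma$, $\lambda+\varepsilon$, $\omega_0$ and $\omega$.*

**Proof.** By Lemma 3.4, $T$ is finite almost surely, and so is $n_{fb}\le T$. The same lemma and (5) give
$$\mathbb EV_T\le V_{m+2}+\sum_{n\ge m+2}V_{n+1}\,\mathbb P\{T>n\}\lesssim V_m+\delta^2\sum_{n\ge0}\omega^{\beta n}e^{-\omega^n/(4\beta)}\lesssim V_m, \tag{7}$$
because the last series converges and $\delta^2\le V_m$. Lemma 3.3 and (5) give
$$\mathbb EB_T\le B_m+\sum_{1\le n<m}B_n\,\mathbb P\{D_n<16\tau^2V_n\}\lesssim B_m+\tau^2\sum_{n<m}V_n\lesssim B_m+\tau^2V_m. \tag{8}$$
By the definition of the rule, $\|x^\delta_{n_{fb}}-x^\delta_T\|^2\le16\tau^2V_T$; the left side is zero if $n_{fb}=N$. The triangle inequality and Lemma 3.2 now yield
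$$\mathbb E\|x_{n_{fb}}^\delta-x\|^2\le2\,(\mathbb EB_T+\mathbb EV_T)+32\tau^2\,\mathbb EV_T\lesssim\tau^2R_m. \tag{9}$$
$\Box$

To recover the original statement we only have to compare hypotheses.

**Corollary 3.6 (Bauer's Theorem).** *Under the hypotheses of [Bau10a, Theorem 3.12], $n_{fb}$ exists almost surely and (1) holds for every $\tau\ge1$, with the minimum taken over all $n\ge0$. The constant does not depend on $\eta$, $\delta$ or $N$.*

**Proof.** Of Bauer's three conditions on $\omega_0$ we use only [Bau10a, (18)]. It reads $c_4\le2c_1$, where by definition $c_4=(1+1/\omega_0)^\beta$ and $c_1\le(1-1/\omega_0)^\beta(1-\omega^{-\beta})$. With $r=(\omega_0+1)/(\omega_0-1)$ it gives
$$2\omega^{-\beta}\le2-r^\beta\le r^{-\beta}.$$
Hence $\omega>r>1+2/\omega_0$, which implies (3). This settles the case $N=\infty$.

A finite maximal parameter satisfies $N>n_{opt}$ by [Bau10a, Definition 2.2]. Here $n_{opt}$ is determined by [Bau10a, (13)], which says that $\ell=\omega_0\omega^{n_{opt}}$ solves
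$$\frac{\eta^2\ell^{1-2\gamma}}{2\gamma-1}=\frac{\delta^2\ell^\beta}{\beta}.$$
Since $s(N)\ge\ell$, (5) gives $B_N\le V_N$. Thus $R_N\le2V_N\le2R_n$ for all $n\ge N$, and dropping the restriction $n\le N$ from the minimum costs at most a factor $2$. $\Box$

**Remark 3.7 (Longer Look-Ahead).** The same proof handles any fixed $K\ge1$, that is, the functional
$$b(n)=\max_{n<j\le\min\{n+K,N\}}\frac{\|x_j^\delta-x_n^\delta\|}{4\varrho(j)}.$$
Take $T=\min\{n_{fb}+K,N\}$. The event $\{T<j\}$ still depends only on the blocks before $I_j$, so Lemma 3.2 holds. If $T=n<N$, then $D_n\le\|x_n^\delta-x^\delta_{n-K}\|^2<16\tau^2V_n$, so (8) holds.

If $T>n\ge m+K+1$, then $\|x_j^\delta-x^\delta_{n-K}\|^2\ge16V_j$ for some $j$ with $n-K<j\le n$. These differences involve only indices $k>s(m+1)$, so the calculation in Lemma 3.4 gives $\mathbb P\{T>n\}\le Ke^{-s(n-K)/(4\beta)}$. Hence (7) holds with $m+K+1$ in place of $m+2$, and (9) follows with a constant that also depends on $K$.

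## 4. Estimating the Noise Behavior

As in [Bau10a, Section 4], suppose now that $\varrho$ is unknown and that there are two measurements $y_i=Ax+\xi_i$, $i=1,2$. The noises follow the model of Section 3 with level $\sqrt2\,\delta$, and they are independent of each other and of $x$. Then $\xi=(\xi_1+\xi_2)/2$ and $\tilde\xi=(\xi_1-\xi_2)/2$ are independent, and both have level $\delta$.

**Definition 4.1 (Fast Balancing with Estimated Noise).** Compute $x_n^\delta$ from $(y_1+y_2)/2$. Define $n_{fb}$ and $T$ as in Section 2, with $\varrho(n)^2$ replaced by
$$W_n=\big\|A_n^{-1}(y_1-y_2)/2\big\|^2=\sum_{k\le s(n)}\tilde Z_k^2,\qquad\tilde Z_k=\mathfrak s_k^{-1}\langle\tilde\xi,v_k\rangle\sim\mathcal N(0,q_k).$$

The next result contains [Bau10a, Theorem 4.4].

**Theorem 4.2.** *Theorem 3.5 and Corollary 3.6 also hold for the rule of Definition 4.1.*

**Proof.** The event $\{T<j\}$ depends only on the variables $X_k,Z_k,\tilde Z_k$ in the blocks before $I_j$. So Lemma 3.2 holds, and its proof also gives $\mathbb EW_T=\mathbb EV_T$.

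Since $W_n$ is independent of $D_n$, we can apply Lemma 3.3 conditionally on $W_n$:
$$B_n\,\mathbb P\{D_n<16\tau^2W_n\}\lesssim\tau^2\,\mathbb EW_n=\tau^2V_n .$$
This gives the bound (8) on $\mathbb EB_T$.

For $m+2\le n<N$ take $\theta$ as in Lemma 3.4. By (2), (6) and the inequality $1+u\ge e^{3u/8}$ on $[0,4]$,
$$\mathbb P\{T>n\}\le\mathbb Ee^{\theta(D_n-16W_n)}\le e^{4\theta V_n}\prod_{k\le s(n)}(1+32\theta q_k)^{-1/2}\le e^{-2\theta V_n}\le e^{-s(n)/(4\beta)} .$$
So Lemma 3.4 and (7) hold as well. Finally, $\|x^\delta_{n_{fb}}-x_T^\delta\|^2\le16\tau^2W_T$ and $\mathbb EW_T=\mathbb EV_T$ give (9). The proof of Corollary 3.6 is unchanged. $\Box$

## 5. Conclusion

The oracle inequality for fast balancing comes from three facts:

- At the last computed index $T$, the mean squared error is exactly $\mathbb E(B_T+V_T)$.
- Stopping at $n$ contributes at most a multiple of $\tau^2V_n$ to the expected bias, and these bounds form a geometric series.
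- Beyond the best parameter, the probability of continuing past $n$ is exponentially small in $s(n)$, while $V_n$ grows only polynomially in $s(n)$.

The argument needs neither Hölder's inequality nor a comparison of moments. It also never uses independence between different values $b(n)$, which is why it extends to estimated noise and to a longer look-ahead. It does use that each step of spectral cut-off reveals new independent coefficients, so it does not carry over directly to Tikhonov regularization.
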